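# Sharp Bounds for the Distance from a General Toeplitz Matrix to Exact Rank Deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Look-ahead Toeplitz solvers must cope with nearly singular submatrices, whereas the classical structure theory describes only exactly singular ones. This paper connects the two cases. Let $T$ be any real or complex square Toeplitz matrix of order $n+1$, and let $\sigma_{k+1}$ be its $(k+1)$st largest singular value. We show that there is a complex Toeplitz matrix of rank at most $k$ that differs from $T$ by $\mathcal O(\sigma_{k+1}\log n)$ in every entry and by $\mathcal O(n\,\sigma_{k+1})$ in the spectral norm. If rank $k+j$ is admitted, where $0\le j\le n$, the spectral bound becomes $\mathcal O(\sigma_{k+1}(n+1)/(j+1))$. All constants are absolute, and neither definiteness nor a gap in the singular values is assumed. For all $n$ and $j$, the spectral bound has the best possible order in the worst case over $T$ and $k$. In particular, the loss caused by the Toeplitz constraint, which is known to be $1$ for rank deficiency one, is of order $n$ for rank deficiency two.

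## 1 Introduction

A Toeplitz matrix of order $n+1$,

$$T_n=[\,t_{i-l}\,]_{i,l=0,\dots,n},\tag{1.1}$$

is determined by $2n+1$ real or complex numbers. Its rank governs the number of exponentials in a signal, the blocks of a Padé table, and the breakdowns of the Levinson algorithm. Exact rank deficiency is well understood [8, 11]. The null space of $T_n$ is spanned by shifts of a single vector, and a nullity larger than one forces the neighboring sections $T_m$ to be singular as well. Extensions of the Levinson algorithm to singular sections were built on this theory [5, 8].

In computations one meets small singular values rather than zero ones. Freund and Zha [6] devised a look-ahead Levinson algorithm that also steps over ill-conditioned sections. They noted in [6, Section 4.2] that Iohvidov's theory of exactly singular Toeplitz matrices could not be used directly to derive their recurrences. This raises a basic question. Is a Toeplitz matrix with $d$ small singular values always a small *Toeplitz* perturbation of a matrix with nullity $d$? In other words, we ask how

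$$\operatorname{dist}_k(T_n):=\min\{\|T_n-\tilde T_n\| : \tilde T_n \text{ complex Toeplitz},\ \operatorname{rank}\tilde T_n\le k\}\tag{1.2}$$

compares with the singular value $\sigma_{k+1}(T_n)$, which is the unstructured distance.

Equality holds in two classical situations. The first is the theorem of Adamyan, Arov, and Krein [1] for infinite Hankel matrices. The second is the case $k=n$, due to Rump [16, 17]. Knirsch, Petz, and Plonka [14], who treat $k=1$, point out that [1] does not transfer directly to finite matrices and that Rump's construction does not extend to lower ranks. Approximation schemes for finite data that are modeled on [1] appear in [2, 3].

More recent bounds require definiteness. For positive semidefinite Toeplitz matrices, Kapralov, Lawrence, Makarov, Musco, and Sheth [12] obtain a nearly optimal error. Their rank exceeds $k$ by polylogarithmic factors, and their bound has an additive term proportional to $\|T_n\|_F$. Kapralov, Musco, and Sheth [13] treat positive semidefinite Hankel matrices, with an error measured relative to the norm of the matrix.

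In this paper, we answer the question for general square Toeplitz matrices. For $n\ge1$ and $0\le j\le n$, we prove that

$$\frac1{20}\,\frac{n+1}{j+1}\ \le\ \sup_{T_n,\;k}\ \frac{\operatorname{dist}_{k+j}(T_n)}{\sigma_{k+1}(T_n)}\ \le\ C\,\frac{n+1}{j+1},\tag{1.3}$$

where $C$ is an absolute constant. Entrywise, the loss is much smaller. With no increase in the rank, it suffices to change each $t_i$ by $\mathcal O(\sigma_{k+1}\log n)$. The approximants are in general complex and non-Hermitian, even if $T_n$ is real or Hermitian. The examples that give the lower bound for small $j$ have few small singular values, which is the situation relevant to look-ahead.

As in Kung's realization method [15], we factor a truncation of the matrix and read off a state matrix from the approximate shift invariance of the factor. Two further ingredients make the error controllable. First, the truncation is smooth, and because $T_{n-1}$ occurs twice as a submatrix of $T_n$, it violates the Toeplitz structure only by a bounded amount in the trace norm. Second, the state matrix is not fitted by least squares. It is drawn at random, as a Lagrangian subspace of a symplectic space whose metric is adapted to $T_n$. The symbol of the error then obeys a weak-type bound that is independent of $n$ and $k$.

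Section 2 fixes notation and states the main theorem. Section 3 treats the smooth truncation, and Section 4 constructs the symplectic space and the random state matrix. The upper bounds are proved in Section 5. Section 6 contains the lower bounds and a counterexample for block Toeplitz matrices. Section 7 lists some open questions.

## 2 Preliminaries

We first collect notation and standard facts, and then formulate the main result.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. We set $|M|:=(M^HM)^{1/2}$. Vector indices start at $0$, the unit vectors are $e_l$, and $J$ reverses the order of coordinates. A vector $x$ is identified with the polynomial $x(z)=\sum_lx_lz^l$. Inner products are linear in the first argument. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. Integrals and the measure "meas" on the unit circle refer to normalized arc length.

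We use two normal forms under unitary congruence [9, Section 4.4]. A complex symmetric matrix equals $U\Sigma U^T$, with $U$ unitary and $\Sigma$ the diagonal matrix of its singular values. A nondegenerate skew-symmetric form is, in a suitable orthonormal basis, a direct sum of positive multiples of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

We also need Kolmogorov's inequality [18]. Let $\Phi$ be a trigonometric polynomial with values in a finite-dimensional Hilbert space, and let $\Phi_+$ be its part with nonnegative frequencies. Then

$$\operatorname{meas}\{\|\Phi_+\|>t\}\lesssim t^{-1}\int\|\Phi\|,\qquad t>0.\tag{2.1}$$

The vector case follows from the scalar case applied to $\langle\Phi,\chi\rangle$, where $\chi$ is a standard complex Gaussian vector. Indeed, $|\langle\Phi_+(z),\chi\rangle|\ge\|\Phi_+(z)\|$ with probability at least $1/e$.

### 2.2 Hankel Matrices and Discrete Symbols

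It is convenient to work with the Hankel matrix

$$H:=T_nJ=[\,h_{i+l}\,]_{i,l=0,\dots,n},\qquad h_m:=t_{m-n},$$

which has the same singular values as $T_n$. Put $N:=2n+1$ and $\hat h(z):=\sum_{m=0}^{2n}h_mz^{-m-1}$.

A *grid* is a set $\Omega=\{z:z^N=\gamma\}$ with $|\gamma|=1$. We write $\operatorname{mean}_\Omega$ for the average over its $N$ points. For a function $\psi$ on $\Omega$, let $H(\psi)$ be the Hankel matrix with entries

$$\psi_m:=\operatorname{mean}_\Omega z^{m+1}\psi(z),\qquad 0\le m\le 2n.$$

**Lemma 2.1** *For every grid, $H=H(\hat h)$, and the following statements hold.*

a) *We have $\|H(\psi)\|\le\max_\Omega|\psi|$, $\ \sum_m|\psi_m|^2=\operatorname{mean}_\Omega|\psi|^2$, and $|\psi_m|\le\operatorname{mean}_\Omega|\psi|$.*

b) *If $\psi$ is nonzero at no more than $j$ points, then $\operatorname{rank}H(\psi)\le j$.*

c) *Let $\psi=u/p$, where $p$ is monic of degree $k\le n$, $p$ has no zero on $\Omega$, and $\deg u<k$. Then $H(\psi)$ annihilates $p,zp,\dots,z^{n-k}p$. In particular, $\operatorname{rank}H(\psi)\le k$.*

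*Proof.* We have $\operatorname{mean}_\Omega z^m=0$ for $0<|m|<N$, and

$$x^TH(\psi)y=\operatorname{mean}_\Omega z\,\psi(z)x(z)y(z).$$

This gives $H=H(\hat h)$, a), and b). In c), $\sum_ip_i\psi_{m+i}=\operatorname{mean}_\Omega z^{m+1}u(z)=0$ whenever $0\le m\le 2n-k$. □

### 2.3 The Main Result

**Theorem 2.2** *There is an absolute constant $C$ with the following property. Let $T_n$ be a real or complex Toeplitz matrix (1.1) with $n\ge1$, let $0\le j,k\le n$, and set*

$$\sigma:=\sigma_{k+1}(T_n),\qquad\theta:=\frac{n+1}{j+1}.$$

*Then there is a complex Toeplitz matrix $\tilde T_n=[\,\tilde t_{i-l}\,]$ of rank at most $k+j$ such that*

$$\|T_n-\tilde T_n\|\le C\,\theta\,\sigma,\tag{2.2}$$

$$\Big(\sum_{|i|\le n}|t_i-\tilde t_i|^2\Big)^{1/2}\le C\sqrt\theta\,\sigma,\tag{2.3}$$

$$\max_{|i|\le n}|t_i-\tilde t_i|\le C\log(2\theta)\,\sigma.\tag{2.4}$$

*The same statement holds for square Hankel matrices.*

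The following consequence relates ill-conditioned sections to the exact theory.

**Corollary 2.3** *Let $\{t_i\}_{i=-\infty}^\infty$ be given, and suppose that $T_n$ has $d\ge1$ singular values not exceeding $\varepsilon$. By complex changes of modulus at most $C\varepsilon\log(2n+2)$ in $t_{-n},\dots,t_n$, one can make the $2d-1$ consecutive sections $T_m$, $|m-n|<d$, exactly singular.*

*Proof.* Apply Theorem 2.2 with $j=0$ and $k=n+1-d$. The nullities of consecutive sections differ by at most one. □

By [6, Lemma 3.1], the modified sequence has no regular formally biorthogonal polynomials of degrees $n-d+2,\dots,n+d$. It therefore requires a look-ahead step of length at least $2d$.

If $\sigma=0$ in Theorem 2.2, we take $\tilde T_n=T_n$. If $k=0$, we take $\tilde T_n=0$, since all the $t_i$ occur in the first row and column of $T_n$. Throughout Sections 3–5, we may thus assume that

$$k\ge1,\qquad\sigma_{k+1}(H)=1.$$

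## 3 Smooth Truncation of the Singular Values

We split $H$ into a matrix of rank at most $k$ and a bounded remainder. We then measure how far the remainder is from being a Hankel matrix.

### 3.1 A Trace-Norm Estimate

Fix, once and for all, a real odd $C^\infty$ function $f_1$ with $f_1(s)=s$ for $|s|\le1$ and $f_1(s)=0$ for $|s|\ge2$. Let $f_2(s):=2f_1(s/2)$. With $H=U\Sigma U^T$, define

$$E:=Uf_1(\Sigma)U^T,\qquad F:=Uf_2(\Sigma)U^T,\qquad L:=H-E.$$

These matrices are symmetric, $\|E\|+\|F\|\lesssim1$, and $\operatorname{rank}L\le k$. Hence

$$L=XX^T,\qquad X\in\mathbb C^{(n+1)\times k}.$$

We denote the rows of $X$ by $X_0,\dots,X_n$.

Let $\mathcal K$ be the span of those columns of $\overline U$ that belong to singular values $\le2$. Then $\mathcal K\ne\{0\}$, and

$$Hy=Fy\in\overline{\mathcal K}\quad\text{for }y\in\mathcal K,\qquad\operatorname{range}E\subseteq\overline{\mathcal K}.\tag{3.1}$$

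We regard $\mathbb C^{n+1}$ as the subspace of $\mathbb C^{n+2}$ on which the last coordinate vanishes, and we pad matrices with zeros accordingly. Let $Z$ be the cyclic shift on $\mathbb C^{n+2}$, so that $(Zy)(z)=zy(z)$ for $y\in\mathbb C^{n+1}$. For a symmetric matrix $M$, the matrix

$$\nabla M:=ZM-MZ^T$$

is skew-symmetric. We call $a\in\mathbb C^{n+2}$ *interior* if $a_0=a_{n+1}=0$. The Hankel structure of $H$ says that

$$a^T(\nabla H)\,c=0\qquad\text{for all interior }a,c.\tag{3.2}$$

**Lemma 3.1** *We have $\|\nabla E\|_1+\|\nabla F\|_1\lesssim1$.*

*Proof.* Let $f\in\{f_1,f_2\}$ and $M:=Uf(\Sigma)U^T$. Set

$$\mathbf T:=\begin{bmatrix}0&T_n\\T_n^H&0\end{bmatrix},\qquad\mathbf T':=\begin{bmatrix}0&T_{n-1}\\T_{n-1}^H&0\end{bmatrix}.$$

Since $f$ is odd, the upper right block of $f(\mathbf T)$ is $MJ$.

Let $P_0$ and $P_1$ be the isometries $\mathbb C^{2n}\to\mathbb C^{2n+2}$ that add a zero at the end, respectively at the beginning, of each half of a vector. For both choices $P\in\{P_0,P_1\}$, we have $P^H\mathbf TP=\mathbf T'$. The matrices

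$$W:=I-2\mathrm i(\mathbf T+\mathrm iI)^{-1},\qquad W':=I-2\mathrm iP(\mathbf T'+\mathrm iI)^{-1}P^H$$

are unitary, and $P^H(\mathbf T+\mathrm iI)(W-W')=0$. Thus $W-W'$ has rank at most $2$, and $\|W-W'\|_1\le4$. By telescoping, $\|W^m-W'^m\|_1\le4|m|$ for all integers $m$.

Write $f(s)=\varphi((s-\mathrm i)/(s+\mathrm i))$, where $\varphi(z)=\sum_m\varphi_mz^m$ is smooth on the unit circle and $\varphi(1)=0$. Then $\varphi(W)=f(\mathbf T)$ and $\varphi(W')=Pf(\mathbf T')P^H$. Therefore

$$\|P^Hf(\mathbf T)P-f(\mathbf T')\|_1\le4\sum_m|m|\,|\varphi_m|\lesssim1.$$

It follows that $P_0^Hf(\mathbf T)P_0-P_1^Hf(\mathbf T)P_1$ has trace norm $\lesssim1$. Up to the order of columns, its upper right block is the submatrix of $\nabla M$ with indices $1,\dots,n$. The rest of $\nabla M$ lies in two rows and two columns, and so has trace norm $\lesssim\|M\|\lesssim1$. □

Remark. The Fourier series argument is a standard device in the perturbation theory of functions of operators; see [4].

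### 3.2 Two Auxiliary Norms

The next lemma provides a weak and a strong norm such that $\nabla E$ and $\nabla F$ map the first into the second. Its proof follows the pattern of the Rubio de Francia iteration [7].

**Lemma 3.2** *There is a real symmetric positive definite matrix $Q$ of order $n+2$, with $\operatorname{tr}Q\lesssim1$, for which the norms*

$$\|x\|_-:=(x^HQx)^{1/2},\qquad\|x\|_+:=(x^HQ^{-1}x)^{1/2}$$

*have the following properties.*

a) *The matrices $Z$, $Z^T$, $E$, and $F$ have operator norm $\lesssim1$ with respect to each of the two norms.*

b) *We have $\|(\nabla E)y\|_+\le\|y\|_-$ and $\|(\nabla F)y\|_+\le\|y\|_-$ for all $y$.*

c) *We have $|y_n|\le\|y\|_-$, $\ \|e_n\|_+\le1$, and $\|y\|_-\lesssim\|y\|\lesssim\|y\|_+$.*

*Proof.* Both norms are invariant under complex conjugation, and they are dual to each other under the pairing $x^Ty$. Let

$$Q_1:=|\nabla E|+|\nabla F|+e_ne_n^T+\frac{I}{n+2},\qquad Q_0:=Q_1+\overline{Q_1}.$$

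By Lemma 3.1, $\operatorname{tr}Q_0\lesssim1$. Let $\kappa$ be the largest norm among the six matrices $B=Z,Z^T,E,\overline E,F,\overline F$, and define

$$\mathcal A(Y):=\frac1{12\kappa^2}\sum_BB^HYB,\qquad Q:=\sum_{m\ge0}\mathcal A^m(Q_0).$$

The map $\mathcal A$ preserves real positive semidefinite matrices and at least halves their trace. Hence $\operatorname{tr}Q\le2\operatorname{tr}Q_0$.

Since $Q=Q_0+\mathcal A(Q)$, we have $B^HQB\preceq12\kappa^2Q$. This proves a) for $\|\cdot\|_-$. The case of $\|\cdot\|_+$ follows by transposition.

For a skew-symmetric matrix $D$, we have $|D^H|=\overline{|D|}$. The singular value decomposition then gives

$$|x^TDy|^2\le(x^H|D|x)\,(y^H|D|y).$$

Thus b) follows from $Q\succeq|\nabla E|$ and $Q\succeq|\nabla F|$. Part c) follows from $Q\succeq e_ne_n^T$ and $\operatorname{tr}Q\lesssim1$. □

## 4 A Symplectic Form Associated with the Truncation

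If $L$ were a Hankel matrix, we would expect a relation $X_l=X_{l-1}A$ with a symmetric matrix $A$. To find a substitute for $A$, we study the pairs

$$V_l:=(X_l,X_{l-1})\in\mathbb C^{2k},\qquad l=1,\dots,n,$$

with respect to the symplectic form

$$\omega\big((\xi,\xi'),(\zeta,\zeta')\big):=\xi\zeta'^T-\xi'\zeta^T.$$

Here $\xi,\xi',\zeta,\zeta'$ are row vectors of length $k$.

### 4.1 A Space of Test Polynomials

For $v=(y,y')$ in $\mathcal V:=\mathcal K\times\mathcal K$, put

$$x_v:=Zy-y'\in\mathbb C^{n+2},\qquad\|v\|^2:=\|x_v\|_+^2+\|y\|_-^2.$$

This makes $\mathcal V$ a Hilbert space. By Lemma 3.2, also $\|y'\|_-\lesssim\|v\|$.

Define $g_l\in\mathcal V$, for $0\le l\le n+1$, by $(x_v)_l=\langle v,g_l\rangle$. By duality, $\|g_l\|\le\|e_l\|_-$. Hence

$$\sum_{l=0}^{n+1}\|g_l\|^2\le\operatorname{tr}Q\lesssim1.\tag{4.1}$$

For $a\in\mathbb C^{n+2}$, let $g[a]:=\sum_la_lg_l$. Then $\langle g[a],v\rangle=a^T\overline{x_v}$. Choosing $v=(\overline u,\overline{u'})$, we obtain

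$$|a^T(Zu-u')|\le\|g[a]\|\,\big(\|Zu-u'\|_++\|u\|_-\big)\qquad\text{for all }u,u'\in\overline{\mathcal K}.\tag{4.2}$$

Finally, for interior $a$ and for $v\in\mathcal V$ with $x=x_v$, we set

$$V[a]:=\sum_{l=1}^na_lV_l=(a^TX,\ a^TZX),\qquad b(v):=(x^TX,\ -x_{n+1}X_n).$$

### 4.2 Three Estimates

The entries of $X$ may be arbitrarily large. The next lemma shows that the symplectic products of the vectors just defined are nevertheless bounded.

**Lemma 4.1** *For all interior $a,c$ and all $v,v_1\in\mathcal V$,*

$$|\omega(V[a],V[c])|\lesssim\|g[a]\|\,\|g[c]\|,\tag{4.3}$$

$$|\omega(b(v),V[a])|\lesssim\|v\|\,\|g[a]\|,\tag{4.4}$$

$$|\omega(b(v),b(v_1))|\lesssim\|v\|\,\|v_1\|.\tag{4.5}$$

*Proof.* We begin with (4.3). By (3.2),

$$\omega(V[a],V[c])=-a^T(\nabla L)c=a^T(\nabla E)c.$$

For arbitrary $a,c\in\mathbb C^{n+2}$, apply (4.2) with $u=Ec$ and $u'=EZ^Tc$. This gives

$$|a^T(\nabla E)c|\le\|g[a]\|\,\big(\|(\nabla E)c\|_++\|Ec\|_-\big).\tag{4.6}$$

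By Lemma 3.2, the right-hand side is $\lesssim\|g[a]\|\,\|c\|_-$. Skew-symmetry and duality then yield $\|(\nabla E)a\|_+\lesssim\|g[a]\|$.

Similarly, (4.2) with $u=0$ and $u'=-Ec$ gives $|a^TEc|\lesssim\|g[a]\|\,\|c\|_+$. Hence $\|Ea\|_-\lesssim\|g[a]\|$. We insert these two bounds, with $c$ in place of $a$, into (4.6) and obtain (4.3).

Next, let $v=(y,y')$ and $x=x_v$. Then

$$\omega(b(v),V[a])=a^T(ZLx+x_{n+1}Le_n).$$

For $1\le l\le n$, the Hankel structure gives

$$(ZHx+x_{n+1}He_n)_l=\sum_{i=0}^{n+1}h_{l-1+i}x_i=(Hy-ZHy')_l.$$

Using $L=H-E$ and (3.1), we conclude that

$$\omega(b(v),V[a])=a^Ts,\qquad s:=Fy-ZFy'-ZEx-x_{n+1}Ee_n.\tag{4.7}$$

Here $s=Zu-u'$, where

$$u:=-Fy'-Ex\in\overline{\mathcal K},\qquad u':=-Fy+x_{n+1}Ee_n\in\overline{\mathcal K}.$$

By Lemma 3.2, $\|u\|_-\lesssim\|v\|$. Since $y'=Zy-x$, we also have

$$Fy-ZFy'=-(\nabla F)Zy+ZFx.$$

Therefore, again by Lemma 3.2,

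$$\|s\|_+\lesssim\|y\|_-+\|x\|_+\lesssim\|v\|.\tag{4.8}$$

Now (4.4) follows from (4.2).

Finally, let $v_1=(y_1,y_1')$. The vector $a:=Z(y_1-(y_1)_ne_n)$ is interior, and $\|a\|_-\lesssim\|v_1\|$. From the definitions,

$$b(v_1)=V[a]-(y_1'^{\,T}X,\ y_1^TX).$$

With (4.7), it follows that

$$\omega(b(v),b(v_1))=a^Ts-x^TLy_1-x_{n+1}e_n^TLy_1'.$$

On $\mathcal K$ we have $L=F-E$, so that $\|Ly_1\|_-+\|Ly_1'\|_-\lesssim\|v_1\|$. Each of the three terms is thus $\lesssim\|v\|\,\|v_1\|$, by (4.8) and duality. □

We now encode Lemma 4.1 in one linear map. Let $\delta>0$ be a parameter to be chosen later, and set

$$G_l:=(g_l,\delta e_l)\in\mathcal V\oplus\mathbb C^{n+2},\qquad l=0,\dots,n+1.$$

The only purpose of $\delta$ is to make these vectors linearly independent. On the Hilbert space $\mathcal H:=(\mathcal V\oplus\mathbb C^{n+2})\oplus\mathcal V$, define a linear map $\Gamma:\mathcal H\to\mathbb C^{2k}$ as follows.

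- On the first summand, $\Gamma G_l:=V_l$ for $1\le l\le n$, and $\Gamma$ vanishes on the orthogonal complement of $G_1,\dots,G_n$.
- On the second summand, $\Gamma v:=b(v)$.

For every $q\in\mathcal H$, we have $\Gamma q=V[a]+b(v)$ with $\|g[a]\|\le\|q\|$ and $\|v\|\le\|q\|$. Hence Lemma 4.1 gives, uniformly in $\delta$,

$$|\omega(\Gamma q,\Gamma q')|\lesssim\|q\|\,\|q'\|\qquad\text{for all }q,q'\in\mathcal H.\tag{4.9}$$

We also define two boundary vectors, $V_0:=\Gamma G_0$ and $V_{n+1}:=\Gamma G_{n+1}$.

### 4.3 A Random State Matrix

Let $A$ be a $k\times k$ matrix. For $\beta=(\xi,\xi')\in\mathbb C^{2k}$ and $z\in\mathbb C$, we write

$$\rho_A\beta:=\xi-\xi'A,\qquad\rho_z\beta:=\xi-z\xi',$$

and we define the bilinear form

$$\Psi_z(\beta,\beta'):=(\rho_A\beta)\,(zI-A)^{-1}(\rho_z\beta')^T.$$

**Lemma 4.2** *Let $\Gamma$ satisfy (4.9). Then there is a random complex symmetric matrix $A$ with the following property. For each fixed $z\in\mathbb C$, the matrix $zI-A$ is almost surely nonsingular, and*

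$$\mathbb P\{|\Psi_z(\Gamma q,\Gamma q')|>t\}\lesssim\frac{\|q\|^2\|q'\|^2}{t^2}\qquad\text{for all }q,q'\in\mathcal H,\ t>0.\tag{4.10}$$

*Proof.* First we choose a metric on $\mathbb C^{2k}$. Give $\operatorname{range}\Gamma$ the quotient norm of $\mathcal H$. Declare a complementary subspace orthogonal to it, and give that subspace a sufficiently large Hilbert norm. By (4.9), the form $\omega$ then has norm $\lesssim1$.

By the skew-symmetric normal form, there is an orthonormal basis $\{\mathbf e_i,\mathbf f_i\}_{i=1}^k$ with $\omega(\mathbf e_i,\mathbf f_i)=d_i$ and $0<d_i\lesssim1$, all other pairs having product zero. Divide $\mathbf e_i$ and $\mathbf f_i$ by $\sqrt{d_i}$, and let $|\cdot|$ be the norm for which the new basis is orthonormal. Then

$$|\Gamma q|\lesssim\|q\|.\tag{4.11}$$

In this metric, $\omega(\beta,\beta')=\langle\beta,\mathcal J\beta'\rangle$ for an antiunitary map $\mathcal J$ with $\mathcal J^2=-I$.

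Recall that a subspace is *Lagrangian* if it has dimension $k$ and $\omega$ vanishes on it. If $\Lambda$ is Lagrangian, then $\mathcal J$ interchanges $\Lambda$ and $\Lambda^\perp$, and $\Lambda^\perp$ is Lagrangian as well. Every orthonormal basis $\{\mathbf f_i\}$ of $\Lambda^\perp$, together with $\mathbf e_i:=\mathcal J\mathbf f_i$, forms an orthonormal symplectic basis. Hence the compact connected group $\mathrm{Sp}(k)$ of unitary maps preserving $\omega$ acts transitively on the Lagrangian subspaces.

Let $\mathcal C$ be the image of a fixed Lagrangian subspace under a Haar-distributed element of this group. Then $\mathcal C$ is almost surely transversal to any given Lagrangian subspace, since transversality fails only on the zero set of a nonzero real-analytic function. Transversality to $\{(\xi,0)\}$ shows that

$$\mathcal C=\{(\xi A,\xi):\xi\in\mathbb C^{k}\}$$

for some matrix $A$. This matrix is symmetric, because $\mathcal C$ is Lagrangian. Transversality to the Lagrangian subspace $\Lambda:=\{(z\xi,\xi)\}$ shows that $zI-A$ is nonsingular.

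Let $\pi$ be the projection onto $\Lambda$ along $\mathcal C$. Then $\pi\beta=(z\zeta,\zeta)$ with $\zeta=(\rho_A\beta)(zI-A)^{-1}$. Consequently,

$$\Psi_z(\beta,\beta')=-\omega(\pi\beta,\beta').$$

Let the subscripts $0$ and $1$ denote the components in $\Lambda$ and $\Lambda^\perp$. Then

$$\omega(\pi\beta,\beta')=\omega(\beta_0,\beta')+S(\beta_1,\beta_1'),\qquad S(\beta_1,\beta_1'):=\omega(\pi\beta_1,\beta_1').\tag{4.12}$$

Expanding $\omega(\beta_1-\pi\beta_1,\ \beta_1'-\pi\beta_1')=0$ shows that $S$ is a symmetric form on $\Lambda^\perp$.

Now let $\mathbf f_1\in\Lambda^\perp$ be a unit vector, and complete it to a basis as above. The intersection of $\mathcal C$ with $\Lambda+\mathbb C\mathbf f_1$ is the line spanned by $\mathbf f_1-\pi\mathbf f_1$. Its orthogonal projection onto the plane of $\mathbf e_1$ and $\mathbf f_1$ is the line spanned by

$$\mathbf f_1-S(\mathbf f_1,\mathbf f_1)\,\mathbf e_1.$$

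Consider the subgroup $\mathrm{SU}(2)\subset\mathrm{Sp}(k)$ that acts on this plane and fixes its orthogonal complement. It preserves $\Lambda+\mathbb C\mathbf f_1$, commutes with the orthogonal projection, and leaves the distribution of $\mathcal C$ invariant. The projected line is therefore uniformly distributed, which means that

$$\mathbb P\{|S(\mathbf f_1,\mathbf f_1)|>s\}=\frac1{1+s^2}.$$

By polarization, $|S(\beta_1,\beta_1')|>s|\beta_1||\beta_1'|$ has probability at most $2/(1+s^2)$. With (4.12), we obtain

$$\mathbb P\{|\Psi_z(\beta,\beta')|>t\,|\beta|\,|\beta'|\}\le4/t^2.$$

Together with (4.11), this is (4.10). □

Remark. The form $S$ has a matrix Cauchy distribution of the kind studied by Hua [10]. What matters here is that its scalar marginals do not depend on $k$.

## 5 Construction of the Approximant

We now show that, on a grid, $\hat h$ is a rational function of degree $k$ plus an error to which Lemma 4.2 applies.

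### 5.1 An Error Formula

Set

$$w^\circ(z):=\sum_{l=1}^nz^{-l}V_l,\qquad w(z):=\sum_{l=0}^{n+1}z^{-l}V_l.$$

The numbers $h_0,\dots,h_{2n}$ can be read off the first and last columns of $H=L+E$. Accordingly, $\hat h=\hat\ell+\hat e$, where

$$\hat\ell(z):=\sum_{m=0}^{n-1}X_mX_0^Tz^{-m-1}+\sum_{m=0}^nX_mX_n^Tz^{-n-m-1},$$

and $\hat e$ is formed in the same way from the entries of $E$. Note that $\int|\hat e|^2\le2\|E\|^2\lesssim1$.

**Lemma 5.1** *Let $A$ be symmetric, with no eigenvalue on the grid $\Omega=\{z^N=\gamma\}$. Put $R:=(zI-A)^{-1}$ and*

$$r(z):=(X_0-2\rho_AV_0)\,R\,X_0^T-\gamma^{-1}(X_nA+2\rho_AV_{n+1})\,R\,X_n^T.$$

*Then $\operatorname{rank}H(r)\le k$, and on $\Omega$ we have*

$$\hat h-r=\hat e+2(\rho_Aw)\,R\,X_0^T+\Psi_z\big(w^\circ+2z^{-n-1}V_{n+1},\ w^\circ\big).\tag{5.1}$$

*Proof.* The function $r$ is strictly proper, with denominator $\det(zI-A)$. Hence Lemma 2.1c) gives the bound on the rank.

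Let $\hat X:=\sum_{l=1}^nz^{-l}X_{l-1}$, which is the second component of $w^\circ$. By telescoping,

$$\rho_zw^\circ=z^{-n}X_n-X_0.\tag{5.2}$$

Since $\rho_Aw^\circ=\hat X(zI-A)+\rho_zw^\circ$, it follows that

$$\hat X=(\rho_Aw^\circ+X_0-z^{-n}X_n)\,R.$$

We insert this into

$$\hat\ell=\hat X\,(X_0+z^{-n}X_n)^T+z^{-N}X_nX_n^T.$$

The two terms that involve both $X_0$ and $X_n$ cancel, because $R$ is symmetric. Using $zR-I=AR$, we get

$$\hat\ell=X_0RX_0^T-z^{-N}X_nARX_n^T+(\rho_Aw^\circ)\,R\,(X_0+z^{-n}X_n)^T.$$

By (5.2), the last term equals $2(\rho_Aw^\circ)RX_0^T+\Psi_z(w^\circ,w^\circ)$.

Finally, substitute $w^\circ=w-V_0-z^{-n-1}V_{n+1}$ in the first of these two expressions. In the term with $V_{n+1}$, use $X_0=z^{-n}X_n-\rho_zw^\circ$. This yields

$$(\rho_Aw^\circ)RX_0^T=(\rho_Aw)RX_0^T-(\rho_AV_0)RX_0^T-z^{-N}(\rho_AV_{n+1})RX_n^T+z^{-n-1}\Psi_z(V_{n+1},w^\circ).$$

Since $z^N=\gamma$ on $\Omega$, we arrive at (5.1). □

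### 5.2 A Weak-Type Bound

For $|z|=1$, define

$$g^\circ(z):=\sum_{l=1}^nz^{-l}g_l,\qquad g(z):=\sum_{l=0}^{n+1}z^{-l}g_l.$$

Then $\langle v,g(z)\rangle=x_v(z)$. Since $\mathcal K\ne\{0\}$, the function $g$ has only finitely many zeros.

We write $g_lg_i^H$ for the operator $v\mapsto\langle v,g_i\rangle g_l$ on $\mathcal V$, and we set

$$M(z):=\sum_{l=1}^n\sum_{i=l}^{n+1}z^{i-l}g_lg_i^H,$$

$$\epsilon(z):=1+\|M(z)\|_F+\|g^\circ(z)\|^2+|\hat e(z)|.$$

The function $\epsilon$ does not depend on $\delta$, on $A$, or on the grid.

**Lemma 5.2** a) *For all $t>0$, we have $\operatorname{meas}\{\epsilon>t\}\lesssim1/t$.*

b) *Let $\Omega$ be a grid on which $g$ has no zero. If $\delta$ is sufficiently small and $A$ is the random matrix of Lemma 4.2, then*

$$\mathbb P\{|\hat h(z)-r(z)|>t\}\lesssim\min\{1,\epsilon(z)^2/t^2\}\qquad\text{for all }z\in\Omega,\ t>0.\tag{5.3}$$

*Proof.* The function $M$ is the part with nonnegative frequencies of $g^\circ(z)g(z)^H$. By the Cauchy–Schwarz inequality and (4.1),

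$$\int\|g^\circ g^H\|_F\le\sum_l\|g_l\|^2\lesssim1.$$

Hence (2.1) applies to $M$. The other terms of $\epsilon$ have integrals $\lesssim1$. This proves a).

For b), fix $z\in\Omega$. The main task is to treat the term of (5.1) that contains the possibly very large vector $X_0$.

For $x\in\mathbb C^{n+2}$, let $x^{(l)}(z):=\sum_{i\ge l}x_iz^{i-l}$. We have the summation-by-parts identity

$$x(z)X_0+\sum_{l=1}^nx^{(l)}(z)\,(X_l-zX_{l-1})=x^TX+z\,x_{n+1}X_n.\tag{5.4}$$

Indeed, for $x=e_i$ the left-hand side telescopes to $X_i$ if $i\le n$, and to $zX_n$ if $i=n+1$.

Choose $v:=g(z)/\|g(z)\|$ and $x:=x_v$, so that $x(z)=\|g(z)\|$. Then (5.4) states that

$$X_0=\rho_z\Gamma q',\qquad q':=\frac1{\|g(z)\|}\Big(-\sum_{l=1}^nx^{(l)}(z)\,G_l,\ \ v\Big)\in\mathcal H.$$

Moreover, $w(z)=\Gamma q$ with $q:=\sum_{l=0}^{n+1}z^{-l}G_l$. Thus

$$(\rho_Aw)\,R\,X_0^T=\Psi_z(\Gamma q,\Gamma q').$$

Since $x_i=\langle v,g_i\rangle$, we have $\sum_{l=1}^nx^{(l)}(z)g_l=M(z)v$. Therefore

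$$\lim_{\delta\to0}\|q\|\,\|q'\|=\big(\|M(z)v\|^2+1\big)^{1/2}\le\epsilon(z).$$

The last term of (5.1) also has the form $\Psi_z(\Gamma q,\Gamma q')$, now with

$$q':=\sum_{l=1}^nz^{-l}G_l,\qquad q:=q'+2z^{-n-1}G_{n+1}.$$

Here, by (4.1),

$$\lim_{\delta\to0}\|q\|\,\|q'\|\le\big(\|g^\circ(z)\|+2\|g_{n+1}\|\big)\,\|g^\circ(z)\|\lesssim\epsilon(z).$$

The grid is finite. Hence, for sufficiently small $\delta$, both products $\|q\|\,\|q'\|$ are $\lesssim\epsilon(z)$ at all of its points. Now (5.3) follows from (5.1), (4.10), and $|\hat e|\le\epsilon$. □

### 5.3 Proof of Theorem 2.2

Let $\tau:=C_1\theta$, where $C_1\ge2$ is an absolute constant that is fixed below. For a grid $\Omega$, put

$$D_\Omega(t):=\operatorname{mean}_\Omega\min\{1,\epsilon^2/t^2\}.$$

If $\gamma$ is uniformly distributed on the unit circle, then the expectation of $D_\Omega(t)$ is

$$\int\min\{1,\epsilon^2/t^2\}=\frac2{t^2}\int_0^ts\,\operatorname{meas}\{\epsilon>s\}\,ds\lesssim\min\{1,1/t\},$$

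by Lemma 5.2a). By Markov's inequality, there is thus a grid $\Omega$, containing no zero of $g$, with

$$D_\Omega(\tau)\lesssim\frac1\tau,\qquad\int_0^\tau tD_\Omega(t)\,dt\lesssim\tau,\qquad\int_0^\tau D_\Omega(t)\,dt\lesssim\log\tau.\tag{5.5}$$

Fix this grid, choose $\delta$ and $A$ as in Lemma 5.2b), and let $\psi:=\hat h-r$. By (5.3), the expected fraction of grid points with $|\psi|>t$ is $\lesssim D_\Omega(t)$. We use this at $t=\tau$, and we also integrate it over $0<t<\tau$ with the weights $2t$ and $1$. By (5.5) and Markov's inequality, there is a realization of $A$ for which

$$\#\{z\in\Omega:|\psi(z)|>\tau\}\le C_2N/\tau,\tag{5.6}$$

$$\operatorname{mean}_\Omega\min\{|\psi|,\tau\}^2\lesssim\tau,\qquad\operatorname{mean}_\Omega\min\{|\psi|,\tau\}\lesssim\log\tau.\tag{5.7}$$

Here $C_2$ is an absolute constant that does not depend on $C_1$. We take $C_1:=\max\{2,2C_2\}$. Since $N<2(n+1)$, the number in (5.6) is then smaller than $j+1$, and hence at most $j$.

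Split $\psi=\psi'+\psi''$, where $\psi''$ equals $\psi$ at the points counted in (5.6) and vanishes elsewhere. Define

$$\tilde H:=H(r)+H(\psi''),\qquad\tilde T_n:=\tilde HJ.$$

By Lemmas 5.1 and 2.1b), $\operatorname{rank}\tilde H\le k+j$. Furthermore, $H-\tilde H=H(\psi')$ and $|\psi'|\le\min\{|\psi|,\tau\}$. The bounds (2.2)–(2.4) now follow from Lemma 2.1a) and (5.7). □

Remark. For $j=0$ there are no exceptional points. The entries of $\tilde H$ then satisfy the linear recurrence with characteristic polynomial $\det(zI-A)$.

## 6 Sharpness of the Bounds

We show that (2.2) has the right order, and that no bound of this type holds for block Toeplitz matrices.

### 6.1 Lower Bounds

**Theorem 6.1** *Let $n\ge1$, $0\le j\le n$, and $\theta=(n+1)/(j+1)$. There are a real Toeplitz matrix $T_n$ and an index $k$ with $\sigma:=\sigma_{k+1}(T_n)>0$ such that every complex Toeplitz matrix $\tilde T_n$ of rank at most $k+j$ satisfies*

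$$\|T_n-\tilde T_n\|\ge\theta\sigma/20.$$

*If $j=0$ and $n\ge2$, one can take $k=n-1$, and then, in addition,*

$$\Big(\sum_{|i|\le n}|t_i-\tilde t_i|^2\Big)^{1/2}\ge\sqrt\theta\,\sigma/6.$$

*Proof.* Let $\mu:=2j+1$. If $n+1<3\mu$, then $\theta<6$, and $T_n=I$ with $k=0$ will do. Otherwise, set

$$d:=2\mu,\qquad k:=n+1-d,\qquad m:=\Big\lfloor\frac{n+1-\mu}{d}\Big\rfloor\ge1.$$

Note that $m+1>(n+1)/(3\mu)\ge\theta/6$.

Let $q$ be the polynomial of degree $m-1$ with $\|q\|=1$ whose coefficients are positive multiples of $\sin(\pi i/(m+1))$, $i=1,\dots,m$, with a common factor. Its coefficient vector is the lowest eigenvector of the second difference matrix. Hence

$$\eta:=\|(z-1)q\|=2\sin\frac{\pi}{2(m+1)}\le\frac\pi{m+1}.$$

Put $p(z):=q(z^d)$. The polynomials $z^lp$, $0\le l<d$, have disjoint supports and degrees at most $n$. They form an orthonormal basis of a subspace $\mathcal N\subset\mathbb C^{n+1}$.

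First, we construct a real Hankel matrix $B$ with null space exactly $\mathcal N$. Let $k':=\deg p\le k$ and $k'':=k-k'$.

- Let $B'$ be the Hankel matrix of the sequence that satisfies the recurrence $p$ with the $k'$ initial values $0,\dots,0,1$. Its null space consists of the multiples of $p$. If $k'=0$, we take $B'=0$.
- Let $B''$ have ones on the antidiagonal $i+l=2n+1-k''$ and zeros elsewhere. Its null space consists of the polynomials of degree at most $n-k''$.

These two null spaces intersect in $\mathcal N$, and by a dimension count they span $\mathbb C^{n+1}$. Hence the ranges of the symmetric matrices $B'$ and $B''$ intersect trivially, and $B:=B'+B''$ has null space $\mathcal N$.

Next, let $Y$ be any Hankel matrix of order $n+1$. Regard its entries $y_0,\dots,y_{2n}$ as a linear functional $y$ on polynomials, with $y(z^i)=y_i$. The compression of $Y$ to $\mathcal N$ is

$$Y_{\mathcal N}=[\,y(z^{i+l}p^2)\,]_{i,l=0,\dots,d-1}.$$

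Let $\Delta(Y)$ be the second diagonal $\mu\times\mu$ block of $Y_{\mathcal N}$ minus the first. Then

$$\Delta(Y)=\big[\,y\big(z^ip\cdot z^l(z^d-1)p\big)\,\big]_{i,l=0,\dots,\mu-1}.$$

The polynomials $z^l(z^d-1)p$, $0\le l<\mu$, have disjoint supports, norm $\eta$, and degree at most $dm+\mu-1\le n$. Therefore

$$\|\Delta(Y)\|\le\eta\,\|Y\|.\tag{6.1}$$

The polynomials $z^lp^2$, $0\le l\le2d-2$, are linearly independent and have degree at most $2n$. We can thus choose a real Hankel matrix $H^0$ whose functional takes the value $1$ at $z^{\mu-1}p^2$ and $0$ at the others. Then

$$H^0_{\mathcal N}=\operatorname{diag}(J,0),\qquad\Delta(H^0)=-J.$$

Consider $H^s:=H^0+sB$ as $s\to\infty$. In a real orthonormal basis adapted to $\mathcal N^\perp\oplus\mathcal N$, we have $B=\operatorname{diag}(B_1,0)$, with $B_1$ nonsingular of order $k$. For bounded $Y$, the Schur complement of the leading block of $H^s-Y$ is

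$$H^0_{\mathcal N}-Y_{\mathcal N}+\mathcal O(1/s).\tag{6.2}$$

Taking $Y=0$ shows that $0<\sigma_{k+1}(H^s)\le1+\mathcal O(1/s)$ for large $s$.

Now suppose that, along a sequence $s\to\infty$, there are bounded Hankel matrices $Y^s$ with $\operatorname{rank}(H^s-Y^s)\le k+j$. Let $Y$ be a limit point. By (6.2), the matrix $H^0_{\mathcal N}-Y_{\mathcal N}$ has rank at most $j$. Hence

$$\operatorname{rank}(J+\Delta(Y))\le2j<\mu,$$

and so $\|\Delta(Y)\|\ge1$. By (6.1),

$$\|Y\|\ge\frac{m+1}{\pi}>\frac\theta{6\pi}.$$

Since $6\pi<20$, the first assertion holds for $T_n=H^sJ$ with $s$ sufficiently large.

For $j=0$, we have $\mu=1$ and $d=2$. The coefficients of $q$ have absolute sum at most $\sqrt m$, so that $\|(z^2-1)p^2\|\le\sqrt m\,\eta$. Thus

$$1\le|\Delta(Y)|\le\sqrt m\,\eta\,\Big(\sum_i|y_i|^2\Big)^{1/2}.$$

Since $\sqrt m\,\eta\le\pi/\sqrt{m+1}<\pi\sqrt{3/\theta}$ and $\pi\sqrt3<6$, the second assertion follows in the same way. □

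Theorems 2.2 and 6.1 together prove (1.3).

### 6.2 A Counterexample for Block Toeplitz Matrices

Theorem 2.2 fails for matrices with $2\times2$ blocks, whatever the constant. After interchanging block columns, it suffices to consider block Hankel matrices

$$\begin{bmatrix}A&B\\B&C\end{bmatrix},\qquad A=[a_{il}],\quad B=[b_{il}],\quad C=[c_{il}],\qquad i,l=1,2,$$

near the point $A=C=\operatorname{diag}(1,0)$, $B=0$. Such a matrix has rank $2$ if and only if the Schur complement $S$ with respect to the first and third rows and columns vanishes. The analytic function $\phi:=S_{12}-S_{21}$ has the expansion

$$\phi=(c_{21}-a_{21})\,b_{12}+(a_{12}-c_{12})\,b_{21}+\text{terms of order at least three}.$$

Now set $a_{12}=b_{21}=\varepsilon$, and leave all other entries at their base values. The only nonzero entry of $S$ is $S_{21}=-\varepsilon^2$. Hence $\sigma_3\le\varepsilon^2$ and $\phi=\varepsilon^2$.

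Within distance $\varepsilon$ of this matrix, the gradient of $\phi$ is $\mathcal O(\varepsilon)$. Every block Hankel matrix of rank at most $2$ is therefore at distance at least $c\varepsilon$, for a fixed $c>0$. The ratio of this distance to $\sigma_3$ is unbounded as $\varepsilon\to0$.

## 7 Concluding Remarks

We showed that a square Toeplitz matrix with $d$ small singular values is always close to a complex Toeplitz matrix of nullity at least $d$. The loss is at most logarithmic entrywise and linear in the spectral norm. For each fixed allowance $j$ in the rank, we determined the worst-case spectral loss up to an absolute constant. Thus the structure theory of exactly singular Toeplitz matrices applies to each ill-conditioned section after a perturbation of controlled size. The perturbation depends on the section, and we do not claim that a single perturbation works for all sections at once.

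Several questions are not settled here.

- For small $j$, the examples in Theorem 6.1 have $k$ close to $n$. We do not claim that (2.2) is optimal when $k$ is much smaller than $n$.
- We do not know whether the logarithm in (2.4) is necessary.
- The random matrix in Lemma 4.2 is complex. Approximants that remain real, Hermitian, or positive semidefinite would require a different distribution.
- We have not analyzed the cost of the construction or its behavior in finite precision.

## References

[1] V. M. Adamyan, D. Z. Arov, and M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, *Math. USSR-Sb.* 15:31–73 (1971).

[2] F. Andersson, M. Carlsson, and M. V. de Hoop, Sparse approximation of functions using sums of exponentials and AAK theory, *J. Approx. Theory* 163:213–248 (2011).

[3] G. Beylkin and L. Monzón, On approximation of functions by exponential sums, *Appl. Comput. Harmon. Anal.* 19:17–48 (2005).

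[4] M. Sh. Birman and M. Solomyak, Double operator integrals in a Hilbert space, *Integral Equations Operator Theory* 47:131–168 (2003).

[5] P. Delsarte, Y. V. Genin, and Y. G. Kamp, A generalization of the Levinson algorithm for Hermitian Toeplitz matrices with any rank profile, *IEEE Trans. Acoust. Speech Signal Process.* ASSP-33:964–971 (1985).

[6] R. W. Freund and H. Zha, Formally biorthogonal polynomials and a look-ahead Levinson algorithm for general Toeplitz systems, *Linear Algebra Appl.* 188/189:255–303 (1993).

[7] J. García-Cuerva and J. L. Rubio de Francia, *Weighted Norm Inequalities and Related Topics*, North-Holland, Amsterdam, 1985.

[8] G. Heinig and K. Rost, *Algebraic Methods for Toeplitz-like Matrices and Operators*, Birkhäuser, Basel, 1984.

[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Second Edition, Cambridge University Press, Cambridge, 2013.

[10] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*, American Mathematical Society, Providence, 1963.

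[11] I. S. Iohvidov, *Hankel and Toeplitz Matrices and Forms*, Birkhäuser, Boston, 1982.

[12] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth, Toeplitz low-rank approximation with sublinear query complexity, arXiv:2211.11328 (2022).

[13] M. Kapralov, C. Musco, and K. Sheth, Sublinear time low-rank approximation of Hankel matrices, arXiv:2511.21418 (2025).

[14] H. Knirsch, M. Petz, and G. Plonka, Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm, arXiv:2004.11099 (2020).

[15] S.-Y. Kung, A new identification and model reduction algorithm via singular value decompositions, in *Proc. 12th Asilomar Conference on Circuits, Systems and Computers*, 1978, pp. 705–714.

[16] S. M. Rump, Structured perturbations, Part I: Normwise distances, *SIAM J. Matrix Anal. Appl.* 25:1–30 (2003).

[17] S. M. Rump, Eigenvalues, pseudospectrum and structured perturbations, *Linear Algebra Appl.* 413:567–593 (2006).

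[18] A. Zygmund, *Trigonometric Series*, Second Edition, Cambridge University Press, Cambridge, 1959.
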